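# The rate of the mean-field limit for controlled fully coupled FBSDEs with jumps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the centralized optimal control of $N$ forward-backward stochastic differential equations with jumps which interact in pairs. The control set is compact, the jump intensity is finite, and the state equation is Lipschitz, continuously differentiable, and either monotone or decoupled. No convexity or nondegeneracy is assumed.

If the Brownian coefficient does not involve the jump integrand and the jump coefficient does not involve the Brownian integrand, we prove that the optimal costs converge at an algebraic rate. Their limit is the value of a mean-field problem with a private label and a public signal. If the two noise coefficients involve neither integrand, the error is $O(N^{-\alpha})$ for every $\alpha<1/(\ell+8)$, where $\ell$ is the sum of the forward and backward dimensions.

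For every $\ell\ge6$ we construct a problem of the latter kind whose error is at least $N^{-1/(\ell-3)}$, up to a logarithmic factor. It has a linear state equation, one backward variable and no common noise. The optimal exponent in this class is therefore $1/(\ell+O(1))$.

**AMS Subject classification:** 60H10; 60K35; 93E20

**Keywords:** Mean-field forward-backward stochastic differential equation with jumps; monotonicity conditions; centralized control; rate of convergence; public randomization.

## 1 Introduction

Fully coupled forward-backward stochastic differential equations (FBSDEs, for short) describe systems whose present motion depends on expectations about their future. Antonelli [1] solved them under a smallness condition. Arbitrary horizons were reached by Ma, Protter and Yong [17] through partial differential equations, and by Peng and Wu [20] through monotonicity and continuation.

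Mean-field backward equations were developed by Buckdahn, Li and Peng [3]. Li and Min [15] considered the fully coupled case with jumps. They proved well-posedness under a monotonicity condition and derived a maximum principle for the related control problem. Feng and Garry [11] extended the well-posedness theorem to general dependence on the law. Further results on the control of mean-field FBSDEs are due to Søjmark and Zhang [22] and Huang [13]. These works treat the infinite population directly.

A mean-field control problem is meant to approximate the control of a large finite population. For forward equations, convergence of the optimal costs was proved by Lacker [14] and by Djete, Possamaï and Tan [10]. An algebraic rate without convexity was obtained by Cardaliaguet, Daudin, Jackson and Souganidis [4]. We refer to [7, 19] for optimal rates, to [6] for common and degenerate noise, and to [2] for a jump model. Djete [9] proved convergence for a principal with many agents. We know of no published rate for nonconvex control of FBSDEs.

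The aim of this paper is to find this rate for the system of Li and Min:

$$
\left\{\begin{aligned}
dx(t)&=\int_{\mathcal E}E'[b(t,\pi(t,e),v(t))]\lambda(de)\,dt+\int_{\mathcal E}E'[\sigma(t,\pi(t,e),v(t))]\lambda(de)\,dB_t\\
&\quad+\int_{\mathcal E}E'[h(t,\pi(t,e),v(t),e)]\,\widetilde\mu(dt,de),\\
-dy(t)&=\int_{\mathcal E}E'[f(t,\pi(t,e),v(t))]\lambda(de)\,dt-z(t)dB_t-\int_{\mathcal E}k(t,e)\widetilde\mu(dt,de)-dM(t),\\
x(0)&=0,\qquad y(T)=E'[\Phi(x(T),x(T)')].
\end{aligned}\right.\tag{1.1}
$$

Here $x\in\mathbb R^n$, $y\in\mathbb R^m$, $\theta(t,e)=(x(t-),y(t-),z(t),k(t,e))$ and $\pi=(\theta,\theta')$. A translation reduces any deterministic initial point to $0$. The cost is

$$
J(v)=E\Big[\int_0^T\!\!\int_{\mathcal E}E'[g(t,\pi(t,e),v(t))]\lambda(de)dt+E'[\varphi(x(T),x(T)')]+\gamma(y(0))\Big].\tag{1.2}
$$

In [15] the prime denotes an independent copy and $M=0$. In the $N$-particle problem, $E'$ is the average over the particles and each control may use all the noises. The martingale $M$ then carries the noises of the other particles.

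The optimal cost $V_N$ need not converge to the value of the problem in [15] (see Section 6). We compare it with the value $V^\circ$ of a mean-field problem whose controls may also use a private label and a public signal. Put $\ell=n+m$. For compact control sets and finite jump intensity, and under the regularity and monotonicity (or decoupling) assumptions (H3.1) and (H3.2), we prove

$$
-CN^{-\alpha}\le V_N-V^\circ\le CN^{-1/2}\tag{1.3}
$$

(see Theorem 4.1). The left inequality holds for some $\alpha>0$ if $\sigma$ is free of $k,k'$ and $h$ is free of $z,z'$. It holds for every $\alpha<1/(\ell+8)$ if both coefficients are free of all four variables.

Our second aim is to show that the dependence on $\ell$ is real. Pairwise interactions ordinarily have sampling error $N^{-1/2}$ in every dimension, as on the right of (1.3). Nevertheless, for $\ell\ge6$ we give one fixed problem for which

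$$
V^\circ-V_N\ge N^{-1/(\ell-3)}(\log N)^{-C}
$$

for all large $N$ (see Theorem 5.1). The backward variable is responsible: for the same state equation, costs of the same type which ignore it have a dimension-free exponent (see Proposition 5.1).

Several ideas come from earlier work. Estimating an error by a residual is the a posteriori approach of [21]. Following a particle system by a mean-field flow is an idea used for forward equations in [8, 19]. Our construction adds a small reserve population, which allows jumps and unbounded martingale integrands. The moment estimate adapts the argument of Meyers [18] and Gröger [12]. The public signal is a sunspot in the sense of Cass and Shell [5]. The example of Section 5 embeds into a control problem the polynomial technique of Lund, Fortnow, Karloff and Nisan [16] for interactive proofs.

Section 2 places the finite and infinite populations in one framework. Section 3 gives well-posedness and stability. We prove (1.3) in Section 4 and study the optimality of its exponent in Section 5. Section 6 treats a linear-quadratic problem. The moment estimate is proved in the Appendix.

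## 2 Preliminaries

Let $\lambda$ be a finite measure on a Borel subset $\mathcal E$ of a Euclidean space. A *noise* is a pair $W=(B,\widetilde\mu)$, where $B$ is a Brownian motion of dimension $d\ge1$ and $\widetilde\mu$ is an independent compensated Poisson measure of intensity $dt\,\lambda(de)$. For $S=(S_1,S_2)\in\mathbb R^{\ell\times d}\times L^2(\lambda;\mathbb R^\ell)$ we write

$$
S\,dW=S_1\,dB+\int_{\mathcal E}S_2(e)\widetilde\mu(dt,de).
$$

The symbol $|\cdot|$ denotes Euclidean norms, $L^2(\lambda)$ norms and the norms of their products.

A *model* is a product $\Omega^0\times\Omega^1$ of filtered probability spaces, with the augmented product filtration $(\mathcal F_t)$ and an $(\mathcal F_t)$-noise $W$. For a random variable $\xi$, put $\xi'=\xi(\omega^0,\omega^{1\prime})$. The operator $E'$ integrates over the independent copy $\omega^{1\prime}$ of $\omega^1$. The pair $(\xi,\xi')$ is exchangeable. We use three models.

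- **The classical model.** The space $\Omega^0$ is a point, and $\Omega^1$ is generated by $W$.
- **The $N$-particle model.** The space $\Omega^0$ is generated by independent noises $W^1,\dots,W^N$. The space $\Omega^1=\{1,\dots,N\}$ has the uniform law and is known at time $0$. We set $W(\omega^0,i)=W^i(\omega^0)$. Thus a process is an $N$-tuple, $E'$ averages over the partner, and (1.2) is the average cost per particle.
- **The randomized model.** The space $\Omega^0$ is generated by a scalar Brownian motion $B^0$, the public signal. The space $\Omega^1$ is generated by $W$ and an independent uniform label $\zeta\in[0,1]$, known at time $0$.

An admissible control is a predictable process with values in a set $U$. In a solution of (1.1), $M$ is a square-integrable martingale which starts at $0$ and is orthogonal to all stochastic integrals against $W$. The infima of (1.2) in the three models are denoted by $V$, $V_N$ and $V^\circ$.

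We need two Hilbert spaces, both with their natural $L^2$ norms $\|\cdot\|$.

- $\mathbb X$ consists of the tuples $\Theta=(x,y,z,k,x_T,y_0)$. The first four entries are square-integrable predictable processes, $x_T\in L^2(\mathcal F_T)$ and $y_0\in L^2(\mathcal F_0)$. No relation between the entries is imposed.
- $\mathbb D$ consists of the tuples $F=(\mathsf b,\mathsf s,\mathsf h,\mathsf f,\xi)$ of four square-integrable predictable processes and a variable $\xi\in L^2(\mathcal F_T)$. We write $F(t)$ for the first four entries.

For $F\in\mathbb D$, let $\mathcal IF\in\mathbb X$ be given by

$$
dx=\mathsf b\,dt+(\mathsf s,\mathsf h)\,dW,\quad x(0)=0,\qquad -dy=\mathsf f\,dt-(z,k)\,dW-dM,\quad y(T)=\xi,
$$

with $x_T=x(T)$ and $y_0=y(0)$. By the Kunita–Watanabe decomposition, $\mathcal I$ is a well-defined linear operator. Its norm is bounded independently of the model.

Let $\mathcal A_v\Theta\in\mathbb D$ consist of the five coefficients of (1.1) evaluated at $(\Theta,v)$. Then (1.1) reads

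$$
\Theta=\mathcal I\mathcal A_v\Theta.
$$

We write $\mathcal C(\Theta,v)$ for the right side of (1.2) evaluated at an arbitrary $\Theta\in\mathbb X$.

## 3 The state equation: Existence, uniqueness and stability

We assume the following.

**(H3.1)** The set $U$ is a nonempty compact subset of a Euclidean space. All coefficients are deterministic and Borel, and are bounded by $L$ when the state variables vanish. The functions $b,\sigma,h,f,\Phi$ are $L$-Lipschitz in $(\pi,v)$ and continuously differentiable in $\pi$. Moreover,

$$
|g(t,\pi,v)-g(t,\bar\pi,\bar v)|\le L(1+|\pi|+|\bar\pi|)(|\pi-\bar\pi|+|v-\bar v|),
$$

and $\varphi,\gamma$ satisfy the corresponding bounds.

**(H3.2)** Either the system is *decoupled*, meaning that $b,\sigma,h$ involve no state variables except $x,x'$, or it is *monotone* in the following sense. For some $m\times n$ matrix $G$, put $A=(-G^Tf,Gb,G\sigma,Gh)$. For all $t,v$ and all $\theta,\bar\theta,\theta'$ with last entries in $L^2(\lambda)$, writing $\widehat\theta=\theta-\bar\theta$,

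$$
\int_{\mathcal E}\big\langle A(t,\theta(e),\theta'(e),v,e)-A(t,\bar\theta(e),\theta'(e),v,e),\widehat\theta(e)\big\rangle\lambda(de)\le-\beta_1|\widehat x|^2-\beta_2(|\widehat y|^2+|\widehat z|^2)-\beta_3|\widehat k|^2,
$$

$$
\langle\Phi(x,x')-\Phi(\bar x,x'),G\widehat x\rangle\ge\mu_1|\widehat x|^2.
$$

Let $L_A,L_\Phi$ be the Lipschitz constants of $A,\Phi$ in the primed variables. The numbers

$$
\bar\mu=\mu_1-L_\Phi|G|,\quad\bar\beta_1=\beta_1-L_A\lambda(\mathcal E),\quad\bar\beta_2=\beta_2-L_A\lambda(\mathcal E),\quad\bar\beta_3=\beta_3-L_A
$$

are nonnegative, and either $\bar\mu,\bar\beta_1>0$ or $\bar\beta_2,\bar\beta_3>0$. Here $|G|$ is the operator norm.

This includes the monotonicity condition of [15]. Constants $C$ may depend on $T$, the dimensions, $\lambda(\mathcal E)$, the constants above and any moment exponent in use. They do not depend on the model, on $N$ or on the control.

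**Lemma 3.1.** *Assume (H3.1) and (H3.2). In every model and for every admissible $v$,*

$$
\|\Theta-\bar\Theta\|\le C\big\|(\Theta-\mathcal I\mathcal A_v\Theta)-(\bar\Theta-\mathcal I\mathcal A_v\bar\Theta)\big\|,\qquad\Theta,\bar\Theta\in\mathbb X.\tag{3.1}
$$

*Equation (1.1) has a unique solution $\Theta^v$, and $\|\Theta^v\|\le C$. For all $\Theta\in\mathbb X$ and $F\in\mathbb D$,*

$$
|J(v)-\mathcal C(\Theta,v)|\le C(\mathfrak d+\mathfrak d^2),\qquad\mathfrak d:=\|\Theta-\mathcal IF\|+\|F-\mathcal A_v\Theta\|.\tag{3.2}
$$

*Proof.* Put $\widehat\Theta=\Theta-\bar\Theta$, $\widehat F=\mathcal A_v\Theta-\mathcal A_v\bar\Theta$ and $\Gamma=\widehat\Theta-\mathcal I\widehat F$. Exchangeability gives $E|\widehat F(t)|^2\le CE|\widehat\theta(t)|^2$ and $E|\widehat\xi|^2\le CE|\widehat x_T|^2$. The usual backward and forward Gronwall estimates for $\mathcal I\widehat F=\widehat\Theta-\Gamma$ therefore give

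$$
\|\widehat\Theta\|\le C\big(\|(\widehat x,\widehat x_T)\|+\|\Gamma\|\big),\qquad\|(\widehat x,\widehat x_T)\|\le C\big(\|(\widehat y,\widehat z,\widehat k)\|+\|\Gamma\|\big).\tag{3.3}
$$

In the decoupled case the term $\|(\widehat y,\widehat z,\widehat k)\|$ is absent, and (3.1) follows.

In the monotone case define

$$
[F,\Theta]=E\int_0^T\big(\langle G\mathsf b,y\rangle+\langle G\mathsf s,z\rangle+\langle G\mathsf h,k\rangle-\langle\mathsf f,Gx\rangle\big)dt-E\langle\xi,Gx_T\rangle.
$$

Itô's formula gives $[F,\mathcal IF]=0$, because $M$ is orthogonal to the martingale part of $x$. By (H3.2), Young's inequality and exchangeability,

$$
\bar\mu\|\widehat x_T\|^2+\bar\beta_1\|\widehat x\|^2+\bar\beta_2\|(\widehat y,\widehat z)\|^2+\bar\beta_3\|\widehat k\|^2\le-[\widehat F,\widehat\Theta]=-[\widehat F,\Gamma]\le C\|\widehat\Theta\|\,\|\Gamma\|.
$$

Together with (3.3), this proves (3.1) under either alternative.

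For existence we use continuation as in [20, 15]. Put $\mathcal A^0=0$ in the decoupled case. Under the two monotone alternatives put, respectively,

$$
\mathcal A^0\Theta=(0,0,0,Gx,Gx_T),\qquad\mathcal A^0\Theta=(-G^Ty,-G^Tz,-G^Tk,0,0).
$$

The first alternative forces $G$ to be injective, and the second forces $G^T$ to be injective. Hence (3.1) holds uniformly for $\mathcal A^a=a\mathcal A_v+(1-a)\mathcal A^0$, $a\in[0,1]$.

The map $I-\mathcal I\mathcal A^0$ is triangular and onto. If $I-\mathcal I\mathcal A^a$ is onto, its inverse is $C$-Lipschitz. The contraction principle then shows that $I-\mathcal I\mathcal A^{a'}$ is onto when $|a'-a|$ is below a fixed constant. Finitely many steps reach $a=1$.

Taking $\bar\Theta=0$ in (3.1) gives $\|\Theta^v\|\le C$. Taking $\bar\Theta=\Theta^v$ gives $\|\Theta-\Theta^v\|\le C\mathfrak d$, and (3.2) follows from (H3.1). ∎

**Remark 3.1.** The proof of (3.1) uses only the Lipschitz bounds in the state variables and (H3.2). It applies to random predictable coefficients and to subintervals of $[0,T]$.

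We also need a moment of order larger than two. Consider the following conditions, the second being stronger.

**(H3.3)** $\sigma$ does not depend on $k,k'$, and $h$ does not depend on $z,z'$.

**(H3.4)** Neither $\sigma$ nor $h$ depends on $z,z',k,k'$.

**Lemma 3.2.** *Assume (H3.1)–(H3.3). There is $p>2$ such that, for every $N$ and every admissible particle control, the solution and $F=\mathcal A_v\Theta^v$ satisfy*

$$
E[\Xi^p]\le C,\qquad\Xi:=1+\sup_t|(x(t),y(t))|+\Big(\int_0^T(|F(t)|^2+|z(t)|^2+|k(t)|^2)dt\Big)^{1/2}.\tag{3.4}
$$

*Under (H3.4), this holds for every $p<\infty$.*

The proof is given in the Appendix.

## 4 Rate of convergence of the optimal costs

**Theorem 4.1.** *Assume (H3.1) and (H3.2), and let $N\ge2$.*

*(i) We have $V_N\le V^\circ+CN^{-1/2}$.*

*(ii) If (H3.3) holds and $p>2$ is as in Lemma 3.2, then*

$$
V^\circ\le V_N+CN^{-\alpha_p},\qquad\frac1{\alpha_p}=\ell+8+\frac{2(\ell+6)}{p-2}.
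$$

*(iii) If (H3.4) holds, then $|V_N-V^\circ|\le C_\alpha N^{-\alpha}$ for every $\alpha<1/(\ell+8)$.*

Part (iii) follows from the first two parts by taking $p$ large.

*Proof of (i).* Fix a control $v$ in the randomized model. Write $v$, $\Theta=\Theta^v$ and $F=\mathcal A_v\Theta$ as Borel functionals of $(B^0,\zeta,W)$.

In the particle model, use the first coordinate of $B^N$ as $B^0$. Draw independent uniform labels $\zeta_1,\dots,\zeta_{N-1}$ and put

$$
(\Theta^i,F^i,v^i)=(\Theta,F,v)(B^0,\zeta_i,W^i),\qquad i<N.
$$

Put $\Theta^N=0$, $F^N=0$, and let $v^N$ be constant. For almost every choice of labels, this defines an admissible particle control and tuples satisfying $\Theta=\mathcal IF$. Indeed, for $i<N$ the martingale $M^i$ is an integral against $B^N$, and so is orthogonal to $W^i$.

For $i<N$, the difference $F^i-(\mathcal A_v\Theta)^i$ is an average over partners $l$ of terms with bounded $L^2$ norms, the labels being integrated too. Given $(B^0,\zeta_i,W^i)$, the terms with $l\notin\{i,N\}$ are independent and centered. The remaining two terms have weight $1/N$ each, and so does particle $N$.

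After averaging over the labels, $\mathfrak d^2$ is therefore at most $C/N$, and $\mathcal C(\Theta,v)$ differs from the original cost $J(v)$ by at most $C/N$. By (3.2), $V_N\le J(v)+CN^{-1/2}$. ∎

For (ii), the public signal will simulate the entire particle system. An individual will imitate a nearby simulated particle, but must use its own independent noise. This produces local shortages of individuals, which we fill from a reserve.

*Proof of (ii).* Fix a particle control $v$ with cost $J_N$, and parameters $\epsilon,\delta\in(0,1)$ and $R\ge1$.

**Step 1. Discretization.** By martingale representation, $u^i=(x^i,y^i)$ satisfies

$$
du^i=D^i\,dt+\sum_{l=1}^NS^{il}\,dW^l,\qquad u^i(0)=(0,y^i(0)).
$$

Here $D^i=(\mathsf b^i,-\mathsf f^i)$. The forward and backward rows of $S^{ii}$ are $(\mathsf s^i,\mathsf h^i)$ and $(z^i,k^i)$. For $l\ne i$, the forward rows of $S^{il}$ vanish.

Approximate $D,S,v$ in $L^2$ by bounded predictable step processes with the same restrictions, and then refine the grid. We obtain a sequence of schemes

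$$
u^i_{j+1}=u^i_j+\tau D^i_j+\sum_lS^{il}_j\Delta_jW^l,\qquad t_j=j\tau,\quad0\le j<r,\quad t_r=T,\tag{4.1}
$$

with $|S^{il}_j|\le\Lambda$, $\Lambda\ge1$ and $\tau\Lambda^4\to0$. The notation $o(1)$ refers to this sequence, with $N,\epsilon,\delta,R$ fixed.

A scheme defines a step control, still denoted by $v$, and step tuples $\Theta,F$. On $(t_j,t_{j+1}]$ their entries are read from $u^i_j,D^i_j,S^{ii}_j$. Their terminal entries are $(x_T,\xi)=u_r$, and $y_0$ is unchanged. They converge to the original tuples, so

$$
\|F-\mathcal A_v\Theta\|=o(1),\qquad\mathcal C(\Theta,v)=J_N+o(1).\tag{4.2}
$$

We may also assume

$$
\frac1N\sum_iE\sum_j\tau\Big(|D^i_j|^2+\sum_l|S^{il}_j|^2\Big)\le C.\tag{4.3}
$$

Put

$$
\Xi^i=1+\max_j|u^i_j|+\Big(\sum_j\tau(|D^i_j|^2+|S^{ii}_j|^2)\Big)^{1/2}.
$$

By Doob's inequality, this exceeds the variable in (3.4) by at most a term tending to zero in $L^2$. Since $a^21_{\{a>R\}}\le4(a-R/2)_+^2$,

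$$
\frac1N\sum_iE[(\Xi^i)^2;\ \Xi^i>R]\le CR^{2-p}+o(1).\tag{4.4}
$$

**Step 2. The size of the shortage.** Let $\chi$ be a smooth probability density supported in the unit ball of $\mathbb R^\ell$. Put $\psi(u)=\epsilon^{-\ell}\chi((\cdot-u)/\epsilon)$. As a map into $L^2(\mathbb R^\ell)$, it satisfies

$$
\|D\psi\|^2\le C\epsilon^{-\ell-2},\qquad\|D^2\psi\|<\infty.
$$

Let $\mathbb B$ be the ball of radius $R+1$ about the origin. Let $E^i_j$ integrate out the increments of $W^i$ on $(t_j,t_{j+1}]$.

Starting from $\mathcal M_0=0$, define recursively

$$
\mathcal M^*_j=1_{\mathbb B}\max_{j'\le j}\mathcal M_{j'},\qquad\mathsf m_j=\int\mathcal M^*_j(u)\,du,\qquad a^i_j=1_{\{\max_{j'\le j}|u^i_{j'}|\le R,\ \mathsf m_j\le\delta\}},
$$

$$
\mathcal M_{j+1}=\mathcal M_j+\frac1N\sum_ia^i_jd^i_j,\qquad d^i_j=(1-E^i_j)\psi(u^i_{j+1}).\tag{4.5}
$$

For each $u$, the process $\mathcal M_j(u)$ is a bounded centered martingale. Also $\int\mathcal M_j=0$, and $a^i_j$ is nonincreasing in $j$.

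Condition on the past at time $t_j$. Comparison with the value at $S^{ii}_j\Delta_jW^i=0$ gives

$$
E\|d^i_j\|_{L^2}^2\le\|D\psi\|^2\tau|S^{ii}_j|^2.
$$

For $i\ne l$, the operators $E^i_j,E^l_j$ are commuting orthogonal projections. With $\mathcal P=(1-E^i_j)(1-E^l_j)$, we thus have

$$
E\langle d^i_j,d^l_j\rangle=E\langle\mathcal P\psi(u^i_{j+1}),\mathcal P\psi(u^l_{j+1})\rangle.
$$

Write $u^i_{j+1}=w+\xi_1+\xi_2$, where $\xi_1=S^{ii}_j\Delta_jW^i$ and $\xi_2=S^{il}_j\Delta_jW^l$. Then

$$
\mathcal P\psi(u^i_{j+1})=\mathcal P\big[\psi(w+\xi_1+\xi_2)-\psi(w+\xi_1)-\psi(w+\xi_2)+\psi(w)\big].
$$

The bracket has norm at most $\|D^2\psi\||\xi_1||\xi_2|$, and $\xi_1,\xi_2$ are conditionally independent. The same holds with $i,l$ exchanged. Hence $|E\langle d^i_j,d^l_j\rangle|\le\|D^2\psi\|^2\Lambda^4\tau^2$.

Summing over $j$ and using (4.3), we get

$$
E\|\mathcal M_r\|_{L^2}^2\le CN^{-1}\epsilon^{-\ell-2}+o(1).
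$$

Cauchy–Schwarz on $\mathbb B$ and Doob's inequality at each $u$ now yield

$$
P(\mathsf m_r>\delta)\le C\delta^{-2}R^\ell N^{-1}\epsilon^{-\ell-2}+o(1).\tag{4.6}
$$

**Step 3. Construction in the randomized model.** Realize the increments of $(W^1,\dots,W^N)$ on $(t_j,t_{j+1}]$ as a Borel function of $\Delta_jB^0$. This gives a public copy of (4.1) and (4.5), whose variables of index $j$ are known at $t_j$. Split $\zeta$ into independent uniform variables, and use a new one for each random choice below.

Let $\widehat u^i$ be $u^i$ stopped at the first index for which $a^i_j=0$. Put $\mathcal R_j=\mathcal M^*_{j'}$, where $j'\le j$ is the last index with $\mathsf m_{j'}\le\delta$. Thus $\mathcal R_j$ is nonnegative, nondecreasing, supported in $\mathbb B$, and of mass at most $\delta$.

At each grid time, the individual is either in reserve or has a position $\widetilde u_j$. We arrange that, conditionally on $B^0$, its position has the sub-probability density

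$$
\rho_j=(1-\delta)\Big(\frac1N\sum_i\psi(\widehat u^i_j)-\mathcal M_j+\mathcal R_j\Big).\tag{4.7}
$$

At time $0$ we draw from this density, leaving mass $\delta$ in reserve.

Suppose that (4.7) holds at index $j$. Then

$$
\rho_j\ge\frac{1-\delta}N\sum_ia^i_j\psi(u^i_j).
$$

Indeed, the right side vanishes outside $\mathbb B$ and when $\mathsf m_j>\delta$. In the remaining case $\mathcal R_j\ge\mathcal M_j$.

An individual with a position can therefore choose $I_j=i\in\{1,\dots,N\}$ with probability

$$
\frac{(1-\delta)\,a^i_j\,\psi(u^i_j)(\widetilde u_j)}{N\rho_j(\widetilde u_j)}.
$$

With the remaining probability, and also in reserve, put $I_j=0$.

If $I_j=0$, the individual does not move. If $I_j=i\ge1$, its position changes by

$$
\tau D^i_j+S^{ii}_j\Delta_jW+\sum_{l\ne i}S^{il}_j\Delta_jW^l.\tag{4.8}
$$

Its own noise $W$ has replaced the simulated noise $W^i$. This move changes the conditional density by

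$$
\frac{1-\delta}N\sum_ia^i_j\big(E^i_j\psi(u^i_{j+1})-\psi(u^i_j)\big).
$$

At time $t_{j+1}$, release individuals from the reserve with position density $(1-\delta)(\mathcal R_{j+1}-\mathcal R_j)$. The reserve suffices because $\int\mathcal R_{j+1}\le\delta$. By (4.5), we have obtained (4.7) at index $j+1$.

We next complete $I_j$ to a uniform index, for $0\le j\le r$. Put $\bar I_j=I_j$ if $I_j\ge1$. Otherwise choose $\bar I_j=i$ with probability proportional to $1-(1-\delta)a^i_j$. Then

$$
P(\bar I_j=i\mid B^0)=\frac1N,\qquad P(I_j=0,\ \bar I_j=i\mid B^0)\le\frac{\delta+1-a^i_r}N.\tag{4.9}
$$

Both indices are $\mathcal F_{t_j}$-measurable.

Define $(\Theta^*,F^*,v^*)$ on $(t_j,t_{j+1}]$ by copying the values of particle $\bar I_j$. Use $\bar I_0$ for the initial entry and $\bar I_r$ for the terminal entries. The control $v^*$ is admissible. Given $B^0$, the pair $(\bar I_j,\bar I_j')$ is uniform on $\{1,\dots,N\}^2$. Hence the two quantities in (4.2) are exactly preserved:

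$$
\|F^*-\mathcal A_{v^*}\Theta^*\|=o(1),\qquad\mathcal C(\Theta^*,v^*)=J_N+o(1).\tag{4.10}
$$

**Step 4. The residual.** Put $\widetilde u_j=0$ while the individual is in reserve. Let $\check u_0=(0,\widetilde y_0)$. Give $\check u$ the increment (4.8) when $I_j\ge1$, and no increment otherwise. The difference $\check u-\widetilde u$ starts with norm at most $\epsilon$. It changes only on release from the reserve, which happens at most once. Therefore

$$
E\max_j|\check u_j-\widetilde u_j|^2\le\epsilon^2+\delta(R+1)^2.\tag{4.11}
$$

Let $\check F(t)=1_{\{I_j\ge1\}}F^*(t)$ on $(t_j,t_{j+1}]$, with terminal entry $\check y_r$. The last sum in (4.8) has no forward component. It is a function of $\mathcal F_{t_j}$ and $\Delta_jB^0$, and is centered given $\mathcal F_{t_j}$. It is thus the increment of a stochastic integral against $B^0$.

Consequently, $\mathcal I\check F$ has state $\check u_j$ at time $t_j$ and integrands $1_{\{I_j\ge1\}}(z^*,k^*)$. Using (4.3) for the motion within each step, we obtain

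$$
\begin{aligned}
\|\Theta^*-\mathcal I\check F\|^2+\|\check F-F^*\|^2\le{}&C\tau+C\max_jE|\check u_j-u_j^{\bar I_j}|^2\\
&+C\sum_j\tau E\big[1_{\{I_j=0\}}(|D_j^{\bar I_j}|^2+|S_j^{\bar I_j\bar I_j}|^2)\big].
\end{aligned}\tag{4.12}
$$

Put

$$
\eta=\frac1N\sum_iE[(\delta+1-a^i_r)(\Xi^i)^2].
$$

By (4.9), both the last sum in (4.12) and $E[1_{\{I_j=0\}}|u_j^{\bar I_j}|^2]$ are at most $\eta$. On $\{I_j\ge1\}$ we have $|\widetilde u_j-u_j^{\bar I_j}|\le\epsilon$.

Individuals with a position and with $I_j=0$ have conditional density

$$
(1-\delta)\Big(\frac1N\sum_i(1-a^i_j)\psi(\widehat u^i_j)-\mathcal M_j+\mathcal R_j\Big).
$$

Take its expectation at each $u$, use $E\mathcal M_j(u)=0$, and integrate against $|u|^2$. This gives

$$
E[1_{\{I_j=0\}}|\widetilde u_j|^2]\le\eta+\delta(R+1)^2.
$$

Finally, $a^i_r=0$ implies $\Xi^i>R$ or $\mathsf m_r>\delta$. By (4.4),

$$
\eta\le C\delta+CR^{2-p}+R^2P(\mathsf m_r>\delta)+o(1).
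$$

Combining these bounds with (4.6) and (4.10)–(4.12), the residual of $(\Theta^*,\check F,v^*)$ satisfies

$$
\mathfrak d^2\le C\big(\epsilon^2+\delta R^2+R^{2-p}+\delta^{-2}R^{\ell+2}N^{-1}\epsilon^{-\ell-2}\big)+o(1).
$$

Choose

$$
\epsilon=N^{-\alpha_p},\qquad R=\epsilon^{-2/(p-2)},\qquad\delta=\epsilon^2R^{-2}.
$$

Each of the four terms equals $\epsilon^2$. By (3.2) and (4.10),

$$
V^\circ\le J(v^*)\le J_N+C\epsilon+o(1).
$$

Pass to the limit along the schemes and take the infimum over particle controls. ∎

**Remark 4.1.** Assumption (H3.3) enters only through (3.4). It allows $\sigma$ to depend on $z,z'$ and $h$ on $k,k'$ without an additional smallness condition, as in Example 3.1 of [15]. We do not prove (ii) without (H3.3), or for the unbounded control sets permitted in [15]. Unlike the admissible class defined there, our controls do not depend on the primed variable.

## 5 Optimality of the exponent

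**Theorem 5.1.** *Let $s\ge1$ and $\nu>2s$ be integers. There is a problem with $n=\nu+2$, $m=1$ and $U=[-1,1]$ which satisfies (H3.1), (H3.2) and (H3.4) and has the following properties.*

*(i) The state equation is linear, decoupled and free of interaction.*

*(ii) We have $\varphi=\gamma=0$. The running cost is Borel in time and $C^s$ in the state variables, and it and its derivatives up to order $s$ are bounded.*

*(iii) For some $C$ and all sufficiently large $N$,*

$$
V^\circ-V_N\ge N^{-s/\nu}(\log N)^{-C}.
$$

*Proof.* Throughout this proof, constants may depend on $s$ and $\nu$.

**Step 1. The state equation.** Take $T=2$, $d=\nu$ and any probability measure $\lambda$. Divide $(1,2)$ into consecutive stages $j=0,1,\dots$. Stage $j$ consists of five consecutive windows

$$
\mathsf Z_j,\quad\mathsf C_j,\quad\mathsf W_j,\quad\mathsf T_j,\quad\mathsf P_j,
$$

each of length $\tau_j=[5(j+1)(j+2)]^{-1}$. They will serve to check that $y$ is zero, toss a coin, write a symbol, test it, and pay out $y$.

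Write $x=(\mathbf x,x_{\rm ev},x_{\rm od})\in\mathbb R^\nu\times\mathbb R^2$. We call the last two coordinates registers, and denote by $x_{[j]}$ the one with the parity of $j$. Let

$$
d\mathbf x=1_{[0,1]}(t)\,dB,\qquad dx_{[j]}=v\,dt\ \text{ on }\mathsf W_j,\qquad y(t)=E\Big[\int_t^21_{\bigcup_j\mathsf P_j}(t')v(t')\,dt'\,\Big|\,\mathcal F_t\Big].\tag{5.1}
$$

The registers are constant at all other times. This is a system of the form (1.1), with $\Phi=0$. We have $|y|\le1$, and $y$ is a martingale from the start of $\mathsf Z_j$ to the end of $\mathsf T_j$. The register $x_{[j]}$ is constant from $\mathsf T_j$ through $\mathsf T_{j+1}$.

**Step 2. A finite game.** Fix a level $\kappa\ge2$ and put $K=\nu\kappa-1$. Choose $q=2^r$ with $4K\le q<8K$. Identify the field $\mathbb F_q$, as a set, with $\{\pm1\}^r$.

An *address* is a pair $\mathsf A=(\iota,c_0)\in\{0,1\}^K\times\{0,1\}$. A legal play has $K$ rounds. In round $i$, the player chooses an affine map $\Lambda_i:\mathbb F_q\to\mathbb F_q$ such that

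$$
\Lambda_i(\iota_i)=c_{i-1}.
$$

Then $r$ coins are revealed, forming an element $\varrho_i\in\mathbb F_q$, and we set $c_i=\Lambda_i(\varrho_i)$. The game has two properties.

(a) *Players with different $\iota$ can agree.* Any function $\{0,1\}^K\to\{0,1\}$ extends to a multilinear polynomial $\Pi$ on $\mathbb F_q^K$. If $c_0=\Pi(\iota)$, the choices

$$
\Lambda_i=\Pi(\varrho_1,\dots,\varrho_{i-1},\,\cdot\,,\iota_{i+1},\dots,\iota_K)
$$

are legal. They give $c_K=\Pi(\varrho_1,\dots,\varrho_K)$, whatever $\iota$ is.

(b) *Players with opposite claims can agree only at a crossing.* Suppose that two legal plays have the same $\iota$, the same coins and the same $c_K$, but different $c_0$. In some round their values $c_{i-1}$ differ and their values $c_i$ agree. Their affine maps in that round are distinct, and $\varrho_i$ is the unique point where these maps coincide.

Put $j^*=Kr$ and denote the coins by $\varepsilon_1,\dots,\varepsilon_{j^*}$. Record a play by symbols $a_0,\dots,a_{j^*}$. For $(i-1)r\le j<ir$, the symbol $a_j$ consists of $\Lambda_i$ and the coins of round $i$ up to $\varepsilon_j$. The last symbol is $c_K$. Each symbol has at most $q^3$ possible values.

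Legality is then a conjunction of local conditions. One concerns $(\mathsf A,a_0)$, and for each $j\ge1$ one concerns $(\iota,a_{j-1},\varepsilon_j,a_j)$.

**Step 3. The cost.** Put $\tau=\tau_{j^*}$ and $\vartheta=\tau/(8q^3)$. At each stage, represent the symbols by points of $[0,\tau]$ at mutual distance at least $\tau/q^3$. Fix a smooth function $\phi_0:\mathbb R\to[0,1]$ supported in $(-1,1)$ with $\phi_0(0)=1$, and put $\phi=\phi_0(\cdot/\vartheta)$.

For an address $\mathsf A$, define an individual penalty by

$$
P_{\mathsf A}=\begin{cases}
1-\phi(y),&t\in\mathsf Z_j,\ 1\le j\le j^*,\\[2pt]
1-\sum_{a}\phi(x_{[0]}-a),&t\in\mathsf T_0,\\[2pt]
1-\sum_{(a,\varepsilon,a^+)}\phi(x_{[j-1]}-a)\,\phi(y-\tau\varepsilon)\,\phi(x_{[j]}-a^+),&t\in\mathsf T_j,\ 1\le j\le j^*.
\end{cases}
$$

The sums run over the legal initial symbols and the legal triples, respectively. Define a pair penalty by

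$$
P_{\rm pair}=\begin{cases}
1-\phi(y-y'),&t\in\mathsf T_j,\ 1\le j<j^*,\\
1-\phi(y-y')\,\phi(x_{[j^*]}-x'_{[j^*]}),&t\in\mathsf T_{j^*}.
\end{cases}
$$

Both penalties vanish at all other times and take values in $[0,1]$.

Let $\mathsf G$ be the standard normal distribution function, applied to each coordinate. Then $\mathsf G(\mathbf x(1))$ is uniform on $(0,1)^\nu$. Divide the cube $(\frac1{\kappa+1},\frac1\kappa)^\nu$ into $2^{\nu\kappa}$ equal cubic cells, indexed by the addresses. The *core* of a cell is the concentric cube of half its side.

Rescale a fixed smooth cutoff so that it takes values in $[0,1]$, is supported in cell $\mathsf A$ and equals $1$ on its core. Denote its composition with $\mathsf G$ by $\chi_{\mathsf A}$. Put $\chi^\kappa=\sum_{\mathsf A}\chi_{\mathsf A}$ and

$$
g_\kappa=\sum_{\mathsf A}\chi_{\mathsf A}(\mathbf x)P_{\mathsf A}+\chi^\kappa(\mathbf x)\chi^\kappa(\mathbf x')P_{\rm pair}.
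$$

The numbers $K,q,j^*,\tau^{-1},\vartheta^{-1}$ grow at most polynomially in $\kappa$. Hence the $C^s$ norm of $g_\kappa$ is at most $2^{s\kappa}\kappa^C$, uniformly in time. For a sufficiently large $C_1$, the cost

$$
g=\sum_{\kappa\ge2}w_\kappa g_\kappa,\qquad w_\kappa=2^{-s\kappa}\kappa^{-C_1},
$$

satisfies (ii). Its partial sums satisfy (H3.1) with a common constant.

**Step 4. The infinite population pays at every level.** We show that every control in the randomized model satisfies

$$
\mathsf e:=E\int_0^2E'[g_\kappa]\,dt\ge\kappa^{-C_2}.\tag{5.2}
$$

Choose deterministic times $s_j\in\mathsf Z_j$ for $1\le j\le j^*$, and $t_j\in\mathsf T_j$ for $0\le j\le j^*$, at which $EE'[g_\kappa]\le\mathsf e/\tau$.

Let $H_{\mathsf A}$ be the event that $\mathsf G(\mathbf x(1))$ belongs to the core of cell $\mathsf A$, and let $H=\bigcup_{\mathsf A}H_{\mathsf A}$. These events depend only on $\omega^1$. The events $H_{\mathsf A}$ have equal probabilities, and

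$$
p_\kappa:=P(H)=(2\kappa(\kappa+1))^{-\nu}.
$$

Define a probability $Q$ for three individuals sharing the same public signal. Draw a uniform address $(\iota,c_0)$. Then draw their private variables independently, conditioned on $H_{(\iota,c_0)}$, $H_{(\iota,1-c_0)}$ and $H$, respectively. Each of the pairs $(1,3)$ and $(2,3)$ has the law of $(\omega,\omega')$ conditioned on $H\times H$.

Let $\mathsf B$ be the event that $g_\kappa\ge1$ for one of these two pairs at one of the chosen times. Markov's inequality gives

$$
Q(\mathsf B)\le\frac{2(2j^*+1)\,\mathsf e}{\tau p_\kappa^2}.\tag{5.3}
$$

For each individual, let $\varepsilon_j$ be the sign of $y(t_j)$, and let $a_j$ be the symbol nearest to $x_{[j]}(t_j)$. Ties are resolved by a fixed rule. Outside $\mathsf B$, the individual penalties show that the first two individuals play legally. Here we use $x_{[j-1]}(t_j)=x_{[j-1]}(t_{j-1})$.

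Comparing both with the third individual, and using $4\vartheta<\tau/q^3$, shows that they have the same coins and the same final symbol. By (b), outside $\mathsf B$ the coins of some round spell the crossing point of two distinct affine maps recorded before that round.

The backward equation makes this unlikely. Let $(\mathcal G_t)$ be the joint filtration of the three individuals. The density of $Q$ with respect to the unconditioned product law is $\mathcal G_1$-measurable. Hence the first individual's $y$ is a $Q$-martingale on $[s_j,t_j]$. For this individual,

$$
\tau E_Q[\varepsilon_j\mid\mathcal G_{s_j}]=y(s_j)+E_Q[\tau\varepsilon_j-y(t_j)\mid\mathcal G_{s_j}].
$$

Both $|y(s_j)|$ and $|\tau\varepsilon_j-y(t_j)|$ are at most $\vartheta+1_{\mathsf B}$. Therefore

$$
E_Q\big|E_Q[\varepsilon_j\mid\mathcal G_{s_j}]\big|\le\beta:=\frac{2(\vartheta+Q(\mathsf B))}\tau.
$$

Consider any word of length $r$ known before a round. If $b_i$ is the probability that the first $i$ coins of that round match it, then $b_i\le\frac12b_{i-1}+\frac12\beta$. Thus $b_r\le q^{-1}+\beta$. A union bound over the rounds gives

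$$
1-Q(\mathsf B)\le K(q^{-1}+\beta)\le\frac12+\frac{2K}\tau Q(\mathsf B).
$$

It follows that $Q(\mathsf B)\ge\tau/(6K)$. Together with (5.3), this proves (5.2).

**Step 5. A finite population avoids the fine levels.** Let $V_N^{<\kappa}$ and $V^{\circ,<\kappa}$ be the values for the cost $\sum_{\kappa'<\kappa}w_{\kappa'}g_{\kappa'}$. By (5.2),

$$
V^\circ\ge V^{\circ,<\kappa}+w_\kappa\kappa^{-C_2}.\tag{5.4}
$$

Take a nearly optimal particle control for the truncated cost. After time $1$, modify it only for particles lying in cubes of levels $\kappa'\ge\kappa$. There is no interaction in (5.1), and the levels are known at time $1$. The truncated cost is therefore unchanged.

At each such level, use its own parameters $K,j^*,\tau$. Choose $\Pi$ as in (a), with $\Pi(\iota)=c_0$ for every particle which shares its $\iota$ with no other particle of that level. Let $\varepsilon_j$ be the sign of the increment of the first coordinate of $B^1$ over $\mathsf C_j$.

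Every particle of that level follows (a) and writes $a_j$ during $\mathsf W_j$. This is possible because it must move its register by at most $\tau\le\tau_j$. On $\mathsf P_j$, $1\le j\le j^*$, it uses $v=\varepsilon_j\tau/\tau_j$. Its control is zero at all remaining times after $1$.

Then $y=0$ on $\mathsf Z_j$ and $y=\tau\varepsilon_j$ on $\mathsf T_j$. All penalties vanish, except possibly the one on $\mathsf T_0$ for particles sharing their $\iota$. For a given particle, this has probability at most $N2^{-K}=2N2^{-\nu\kappa'}$. Summing over $\kappa'\ge\kappa$ and applying Theorem 4.1(i) to the truncated cost, we obtain

$$
V_N\le V^{\circ,<\kappa}+CN^{-1/2}+4N2^{-\nu\kappa}w_\kappa.\tag{5.5}
$$

Choose the least $\kappa\ge2$ for which $4N2^{-\nu\kappa}\le\frac12\kappa^{-C_2}$. Then $\kappa=O(\log N)$ and $2^{\nu\kappa}\le CN(\log N)^{C_2}$. By (5.4) and (5.5),

$$
V^\circ-V_N\ge\tfrac12\,2^{-s\kappa}\kappa^{-C_1-C_2}-CN^{-1/2}.
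$$

Since $s/\nu<1/2$, this proves (iii). ∎

Taking $s=1$ and $\nu=\ell-3$, and using Theorem 4.1(iii), we obtain the following.

**Corollary 5.1.** *Let $\alpha^*(\ell)$ be the supremum of the exponents $\alpha$ such that $|V_N-V^\circ|=O(N^{-\alpha})$ for every problem with $n+m=\ell$ satisfying (H3.1), (H3.2) and (H3.4). For $\ell\ge6$,*

$$
\frac1{\ell+8}\le\alpha^*(\ell)\le\frac1{\ell-3}.
$$

Thus $\ell\,\alpha^*(\ell)\to1$. We do not determine the exact value of $\alpha^*(\ell)$ for fixed $\ell$.

**Remark 5.1.** Slow convergence also occurs under the monotonicity condition of [15]. Append to (5.1) a backward variable in $\mathbb R^n$ with driver $x$ and terminal value $x(T)$. Let $G$ embed $\mathbb R^n$ into these new coordinates. Then $\beta_1=\mu_1=1$ and $\beta_2=\beta_3=L_A=L_\Phi=0$. The values are unchanged, and now $m=n+1$.

The next result shows that the backward variable is essential in the example.

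**Proposition 5.1.** *Consider (5.1) with $\varphi=\gamma=0$. Suppose that $g$ is a bounded Borel function of $t$, of $(\mathsf G(\mathbf x),x_{\rm ev},x_{\rm od})$ and of their primed copies, and is uniformly Lipschitz in these state variables. Suppose also that $g=0$ for $t\le1$. Then $|V_N-V^\circ|\le CN^{-1/6}$ for every $\nu$.*

*Proof.* Let $\Gamma$ be the compact set of possible register paths, and put $\mathcal K=[0,1]^\nu\times\Gamma$. The paths are $1$-Lipschitz, so $\mathcal K$ has an $\epsilon$-net of logarithmic size at most $C/\epsilon$. The realized particle cost is $\langle\mathsf g,\varpi^N\otimes\varpi^N\rangle$, where $\varpi^N$ is the empirical law on $\mathcal K$ and $\mathsf g$ is a bounded symmetric Lipschitz kernel.

Let $\mathcal H$ be the closed convex hull of the functions $\pm\mathsf g(\eta,\cdot)$, $\eta\in\mathcal K$. We use Maurey's sampling argument. By Hoeffding's inequality and a union bound over the net, each member of $\mathcal H$ is uniformly within $C\epsilon$ of an average of $C\epsilon^{-3}$ such functions with $\eta$ in the net. Hence $\mathcal H$ has a $C\epsilon$-net of logarithmic size at most $C\epsilon^{-4}$.

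Using the label, the randomized model realizes every law $\varpi$ on $\mathcal K$ with uniform first marginal. For $\phi\in\mathcal H$ put $\underline\phi=\min_\Gamma\phi$. By the minimax theorem,

$$
\min_\varpi\max_{\phi\in\mathcal H}\langle\phi,\varpi-\varpi^N\rangle\le\max_{\phi\in\mathcal H}\Big(\int_{[0,1]^\nu}\underline\phi-\frac1N\sum_i\underline\phi(\mathsf G(\mathbf x^i(1)))\Big).
$$

The map $\phi\mapsto\underline\phi$ does not increase uniform distances. The expectation of the right side is therefore at most $C(\epsilon+\epsilon^{-2}N^{-1/2})$.

For a minimizing $\varpi$, the costs of $\varpi$ and $\varpi^N$ differ by at most twice the left side. Taking $\epsilon=N^{-1/6}$ gives $V^\circ\le V_N+CN^{-1/6}$. The other inequality follows from Theorem 4.1(i). ∎

## 6 Application to a linear-quadratic problem

We show that $V^\circ$ cannot be replaced by the classical value $V$ in Theorem 4.1. Take $n=m=1$, $T=2$, $U=[-1,1]$ and $\lambda(\mathcal E)=1$. Consider

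$$
\left\{\begin{aligned}
dx&=\big(-y+\tfrac12v1_{\{t>1\}}\big)dt,&x(0)&=0,\\
-dy&=\big(x+\tfrac12v1_{\{t>1\}}\big)dt-(z,k)\,dW-dM,&y(2)&=x(2),
\end{aligned}\right.
$$

with cost

$$
J(v)=E\Big[\int_0^1x(t)^2dt-E'[x(2)x(2)']\Big].
$$

Assumptions (H3.1), (H3.2) and (H3.4) hold, with $G=\beta_1=\mu_1=1$. In every model, $e^t(x+y)(t)$ is a martingale and

$$
(y-x)(t)=E\Big[\int_{t\vee1}^2e^{t-s}v(s)\,ds\,\Big|\,\mathcal F_t\Big].\tag{6.1}
$$

In the classical model, $Ex(t)=-y(0)\sinh t$ for $t\le1$, and $Ex(2)=\frac12e^{-2}y(0)$. Hence

$$
J(v)\ge y(0)^2\Big(\int_0^1\sinh^2t\,dt-\tfrac14e^{-4}\Big)\ge0.
$$

Thus $v=0$ is optimal and $V=0$.

In the particle model, let $\varepsilon$ be the sign of the increment of one Brownian coordinate over $[1-\eta,1]$. Give every particle the control $\varepsilon$ on $(1,2]$. By (6.1), $y-x$ vanishes before $1-\eta$ and equals $(1-e^{-1})\varepsilon$ at time $1$. It follows that $|x|\le\eta$ on $[0,1]$ and

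$$
x(2)=\tfrac12e^{-1}(1-e^{-1})\varepsilon+O(\eta).
$$

Letting $\eta\to0$ and then applying Theorem 4.1, we obtain

$$
V^\circ=\lim_{N\to\infty}V_N\le-\tfrac14e^{-2}(1-e^{-1})^2<0=V.
$$

## 7 Appendix

We use the Burkholder–Davis–Gundy inequalities and the following standard estimates.

- *Stein's inequality* [23]. For $1<p<\infty$, predictable projection is bounded on $L^p(\Omega;L^2(0,T))$, independently of the filtration.
- *The Garsia–Neveu inequality.* Let $A$ be adapted, absolutely continuous and increasing, with $A_0=0$. If $E[A_T-A_t\mid\mathcal F_t]\le Y_t$ for all $t$, then $\|A_T\|_q\le q\|\sup_tY_t\|_q$ for $q>1$.
- For finite $\lambda$, predictable $\phi$ and $1<p<\infty$,

$$
E\sup_t\Big|\int_0^t\!\!\int_{\mathcal E}\phi\,d\widetilde\mu\Big|^p\le CE\int_0^T\!\!\int_{\mathcal E}|\phi|^p\,d\lambda\,dt.\tag{7.1}
$$

For $p\le2$, estimate (7.1) follows from Burkholder–Davis–Gundy and subadditivity of $a\mapsto a^{p/2}$. For $p\ge2$, it follows from Kunita's and Hölder's inequalities.

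*Proof of Lemma 3.2.* We work in the particle model, so $E$ includes the average over the index. We have $|F(t)|\le C(1+|\theta(t)|+E'|\theta(t)'|)$. By Minkowski's inequality, it suffices to bound $\sup_t|(x,y)|$ and $(\int_0^T|\theta|^2dt)^{1/2}$ in $L^p$.

**(1) Some $p>2$ under (H3.3).** Integrate the derivatives of the coefficients along the segment from $0$ to the solution. This gives

$$
\mathcal A_v\Theta^v=\mathcal L\Theta^v+\mathcal A_v0,
$$

where $\mathcal L$ has random linear coefficients. Differentiating the inequalities in (H3.2) and averaging along the segment shows that these coefficients satisfy (H3.2) with the same constants. They also satisfy (H3.3) and the same Lipschitz bounds. Thus (3.1) holds for $\mathcal L$.

Let $\mathbb Y_p$ be the space of measurable, not necessarily adapted, tuples $w=(u,z,\bar u,k,\eta)$ with

$$
\|w\|_p^p=E\Big[\Big(\int_0^T(|u|^2+|z|^2)dt\Big)^{p/2}+\int_0^T|\bar u|^pdt+\int_0^T\!\!\int_{\mathcal E}|k(t,e)|^p\lambda(de)dt+|\eta|^p\Big]<\infty.
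$$

This is a direct sum of Hilbert-valued $L^p$ spaces over finite measure spaces.

Define a linear operator $\mathcal T$ as follows. Take the predictable projections of the processes in $w$. Apply $\mathcal L$, using $u$ as $(x,y)$ in $b,\sigma,f$, using $\bar u$ as $(x,y)$ in $h$, and using $\eta$ as $x_T$. Then apply $\mathcal I$ and return $((x,y),z,(x,y),k,x_T)$.

We claim that $\mathcal T$ is bounded on every $\mathbb Y_p$, $1<p<\infty$, uniformly in $N$ and $v$. By Stein's inequality, Minkowski's inequality and (H3.3), the data produced by $\mathcal L$ satisfy

$$
E\Big[\Big(\int(|\mathsf b|+|\mathsf f|)dt\Big)^p+\Big(\int|\mathsf s|^2dt\Big)^{p/2}+\iint|\mathsf h(t,e)|^p\lambda(de)dt+|\xi|^p\Big]\le C\|w\|_p^p.
$$

The martingale inequalities bound $\sup_t|(x,y)|$ and $(\int|z|^2)^{1/2}$ in $L^p$. For $k$, use the identity

$$
E\iint\langle k,\phi\rangle\,d\lambda\,dt=E\Big\langle\xi+\int\mathsf f\,dt,\iint\phi\,d\widetilde\mu\Big\rangle
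$$

for bounded predictable $\phi$, together with (7.1) at the conjugate exponent. This proves the claim, by density when $p<2$.

Put $\mathcal S=I-\mathcal T$. The range of $\mathcal T$ lies in the closed subspace $\mathbb Y^0\subset\mathbb Y_2$ of predictable tuples with $u=\bar u$. Thus $\operatorname{dist}(w,\mathbb Y^0)\le\|\mathcal Sw\|_2$. On $\mathbb Y^0$, estimate (3.1) gives $\|w\|_2\le C\|\mathcal Sw\|_2$, if we choose the entry $y_0$ so that its residual vanishes. The same inequality therefore holds on all of $\mathbb Y_2$.

For a small $c>0$, the operator $\mathcal N=I-c\,\mathcal S^*\mathcal S$ consequently has norm at most $1-c'$ on $\mathbb Y_2$, where $c'>0$. It is bounded on $\mathbb Y_4$, because $\mathcal S$ is bounded on $\mathbb Y_4$ and $\mathbb Y_{4/3}$. By the Riesz–Thorin theorem, its norm on $\mathbb Y_p$ is at most $1-c'/2$ for some $p\in(2,4)$ independent of $N$ and $v$.

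Let $w$ be the tuple given by the solution. Then $\mathcal Sw$ is the tuple given by $\mathcal I\mathcal A_v0$, which is bounded in $\mathbb Y_4$. The identity

$$
w=c\sum_{j\ge0}\mathcal N^j\mathcal S^*\mathcal Sw
$$

holds in $\mathbb Y_2$, and its series converges in $\mathbb Y_p$. Hence $\|w\|_p\le C$. Hölder's inequality bounds $(\int|\theta|^2)^{1/2}$ in $L^p$. The supremum bound follows from $\Theta^v=\mathcal I(\mathcal L\Theta^v+\mathcal A_v0)$ and the estimates above.

**(2) Every $p>2$ under (H3.4).** Put $X(t)=1+|x(t)|+(E'|x(t)'|^2)^{1/2}$. We first show that

$$
|y(t)|^2+E\Big[\int_t^T(|\theta|^2+E'|\theta'|^2)\,ds\,\Big|\,\mathcal F_t\Big]\le CX(t)^2.\tag{7.2}
$$

Given the noises up to time $t$, the system on $[t,T]$ is a particle system with deterministic initial points. Apply (3.1) on this interval with $\bar\Theta=0$, treating the initial points as a residual. This gives

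$$
E\Big[\int_t^TE'|\theta'|^2ds+E'|x(T)'|^2\,\Big|\,\mathcal F_t\Big]\le C(1+E'|x(t)'|^2).
$$

Next fix one particle and freeze all primed variables in its equation. Its coefficients still satisfy (H3.2). Their values at zero are bounded by $C(1+E'|\theta'|)$, and the terminal value at zero is bounded by $C(1+E'|x(T)'|)$. A second application of (3.1) proves (7.2).

Let $\varsigma$ be the first time at which $\max_i|x^i|$ exceeds a given level. Then

$$
\Psi(s):=\Big\|\sup_{t\le s,\ t<\varsigma}X(t)\Big\|_p
$$

is finite. By (7.2) and the Garsia–Neveu inequality,

$$
\Big\|\Big(\int_0^{s\wedge\varsigma}(|\theta|^2+E'|\theta'|^2)dt\Big)^{1/2}\Big\|_p\le C\Psi(s).
$$

By (H3.4) and (7.2), we also have $|\mathsf s(t)|+|\mathsf h(t,e)|\le CX(t-)$.

Estimate the forward equation on an interval of length $\delta\le1$, using Cauchy–Schwarz for the drift and the martingale inequalities for the noise. Since $\varsigma$ is common to all particles, Jensen's inequality controls the primed term in $X$. We obtain

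$$
\Psi(s+\delta)\le C\Psi(s)+C\delta^{1/p}\Psi(s+\delta).
$$

Choose $\delta$ so that the last term can be absorbed, and iterate. Letting the stopping level tend to infinity gives $\|\sup_tX(t)\|_p\le C$. The bounds for $y$ and $\int|\theta|^2$ now follow from (7.2) and the Garsia–Neveu inequality. ∎
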